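# The Query Complexity of $p$-Norm Flow Diffusion and the Cheeger Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Given seed nodes that overlap a cluster of conductance $\phi$, spectral methods find a cut of conductance $O(\sqrt\phi)$ and flow methods find one of conductance $O(\phi)$. The $p$-norm flow diffusion of Fountoulakis, Wang and Yang covers the range in between, with guarantee $O(\phi^{1/q})$ where $1/p+1/q=1$. We determine what the better guarantees cost for algorithms that decide, one node at a time, whether a node belongs to the output cluster.

Let $\phi\le\psi\le\sqrt\phi$ and $\kappa=\sqrt\phi/\psi$. We prove that every such algorithm achieving conductance $\psi$ needs $2^{\Omega(\kappa)}$ queries, even on 3-regular graphs. We also show that $\phi^{-O(1)}\kappa^{O(\kappa)}$ queries achieve conductance $O(\psi)$, independently of the degrees and of the sizes of the graph and the seed set. In particular, evaluating one coordinate of an accurate $p$-norm flow diffusion has query complexity $\exp\widetilde\Theta(\phi^{-(1/2-1/p)})$ for $2<p\le\infty$. The Cheeger barrier is therefore unconditional in this model, and flow diffusion is optimal for each $p$ up to a logarithm in the exponent.

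## 1 Introduction

Local graph clustering starts from a set of seed nodes and looks for a nearby cut of low conductance. Methods based on random walks [3, 24] are cheap, but lose a square root in conductance. This loss is called the Cheeger barrier. Methods based on maximum flow [4, 20] avoid it with heavier machinery. Fountoulakis, Wang and Yang [11] connected the two families through $p$-norm flow diffusion. As $p$ grows, their conductance bound improves and their running time bound deteriorates, and they interpret this as a trade-off between robustness to noise and speed.

Their evidence consists of upper bounds for one solver. We ask whether there is a trade-off that binds all algorithms, and what its shape is.

The two families differ most in how much of the input they need to see. The degree-normalized PageRank of a seed set at a node $v$ is proportional to the probability that a short random walk from $v$ ends at a seed. One can therefore test whether $v$ belongs to a spectral cluster with $\mathrm{poly}(1/\phi)$ queries, however large the cluster is. A strongly local flow algorithm reads the whole seed set. We study *cluster oracles*, which answer such membership questions consistently, and we measure how their cost grows as the guarantee moves from $\sqrt\phi$ to $\phi$.

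### 1.1 Our Main Contributions

Formal statements are in Section 3. The first result is a lower bound for arbitrary adaptive algorithms: improving on $\sqrt\phi$ by a factor $\kappa$ takes $2^{\Omega(\kappa)}$ queries. This holds even if every seed is correct and the seeds cover 99% of the cluster. For every fixed $p>2$, it rules out the guarantee $O(\phi^{1/q})$ with $\mathrm{poly}(1/\phi,\log|V|)$ queries.

The second result is an algorithm that nearly meets this bound. It evaluates a $p$-norm flow diffusion at one node using $O(\phi^{-(1/2-1/p)})$ nested rounds of random walks. Together the results give the following picture, where $\widetilde\Theta$ hides a factor of $\log(1/\phi)$.

| norm | conductance | queries per node |
|---|---|---|
| $p=2$ | $O(\phi^{1/2})$ | $\mathrm{poly}(1/\phi)$ |
| $p=4$ | $O(\phi^{3/4})$ | $\exp\widetilde\Theta(\phi^{-1/4})$ |
| $2<p<\infty$ | $O(\phi^{1-1/p})$ | $\exp\widetilde\Theta(\phi^{-(1/2-1/p)})$ |
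| $p=\infty$ | $O(\phi)$ | $\exp\widetilde\Theta(\phi^{-1/2})$ |

A refinement locates the barrier more precisely. With $\mathrm{poly}(1/\phi)$ queries, the best achievable conductance is $\sqrt\phi/\log(1/\phi)$, up to a factor $O(\log\log(1/\phi))$.

Both bounds come from the same length scale. In our hard instance the cluster is a chain of length about $1/\psi$, and a $\phi$ fraction of the edges are noise. A walk moves about $1/\sqrt\phi$ positions along the chain before it meets a noise edge. There are about $\kappa$ stretches of this length, and each multiplies the cost of any algorithm. Our algorithm spends one round per stretch.

### 1.2 Previous Work

The closest work is [11], whose objective we use and whose smoothing and sweep analysis we adapt. Chen, Peng and Wang [7] solved the case $p=2$ in nearly linear time, and Vladu [25] gave an algorithm of depth $\widetilde O(|V|^{1/3})$. These algorithms compute the whole solution. Single coordinates of well-conditioned linear systems can be estimated by random walks [5].

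Our oracles are local computation algorithms in the sense of [23]. Partition oracles [14] assume a hyperfinite graph. Spectral clustering oracles [12, 22] assume well-connected clusters and use about $\sqrt{|V|}$ queries, and [8] proves lower bounds for testing such structure. Csóka [10] approximates maximum flow in bounded-degree networks by reading a ball around each edge. Behnezhad, Roghani and Rubinstein [6] proved an exponential lower bound for near-optimal matchings, also by hiding a layered structure. To our knowledge, no superpolynomial lower bound was known for seeded clustering, where the approximation ratio may be as large as $\phi^{-0.49}$.

Our upper bound uses Nesterov's acceleration [19] with stochastic gradients [17], and the recursive simulation of Parnas and Ron [21]. Acceleration in a Laplacian norm was applied to flows and cuts by Lee, Rao and Srivastava [18], following [9]. Section 5.2 is an oracle version of the relation between the conductance of a graph and of its powers, due to Kwok and Lau [16]. The lower bound reveals a random graph gradually, as in [13], and its noise is that of small-world networks [26].

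## 2 Preliminaries and Notations

Let $G=(V,E)$ be a finite undirected graph without isolated nodes. For $X\subseteq V$, write $\mathrm{vol}(X)=\sum_{v\in X}\deg(v)$, and let $\mathrm{cut}(X)$ be the number of edges leaving $X$. A nonempty proper subset has conductance
$$\Phi(X)=\frac{\mathrm{cut}(X)}{\min\{\mathrm{vol}(X),\mathrm{vol}(V\setminus X)\}}.$$
The seed set is $S\neq\emptyset$, and $\nu=\mathrm{vol}(S)$.

Let $P$ be the random walk matrix and $L=I-P$. Both are self-adjoint for $\langle x,y\rangle=\sum_v\deg(v)x(v)y(v)$, and
$$\langle x,Lx\rangle=\sum_{uv\in E}(x(u)-x(v))^2\le2\langle x,x\rangle .$$
The PageRank operator $R_T=(I+TL)^{-1}$ is the transition matrix of a walk that stops before each step with probability $1/(1+T)$. This walk has expected length $T$ and preserves the degree measure.

**Instances.** Fix constants $\alpha,\beta\in(0,1)$ and put $K_0=150/(\alpha^2\beta)$. We call $(G,S)$ a *$\phi$-instance* if $\mathrm{vol}(V)\ge K_0\nu$ and some set $C$ satisfies
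$$\mathrm{vol}(S\cap C)\ge\alpha\,\mathrm{vol}(C),\qquad \mathrm{vol}(S\cap C)\ge\beta\nu,\qquad \mathrm{cut}(C)\le\phi\,\mathrm{vol}(C).$$
These are the overlap conditions of [11]. Implicit constants may depend on $\alpha$ and $\beta$, but not on $p$.

**Oracles.** A *query* names any node and asks for its degree, its $i$-th neighbor, or whether it is a seed. An *oracle* receives a node $v$ and a random string, makes queries adaptively, and outputs a value $x(v)$. All nodes use the same string, so the answers form one random vector $x$. The oracle may know all parameters, as well as $|V|$ and $\nu$. Its *cost* is the expected number of queries, maximized over inputs and nodes.

A *cluster oracle with conductance $\psi$* outputs the indicator of a set $X$ such that, on every $\phi$-instance, $\Phi(X)\le\psi$ with probability at least $2/3$.

## 3 Diffusion as an Oracle

Our main theorem describes the trade-off between conductance and cost.

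**Theorem 1 (Trade-off).** *Let $0<\phi\le\psi\le\sqrt\phi$ and $\kappa=\sqrt\phi/\psi$.*

*(a) There is a cluster oracle with conductance $O(\psi)$ and cost $(2/\phi)^{O(1)}\kappa^{O(\kappa)}$. When it succeeds, also $\mathrm{vol}(X\cap S)=\Omega(\nu)$ and $\mathrm{vol}(X)=O(\nu)$.*

*(b) If $\kappa$ exceeds a constant, every cluster oracle with conductance $\psi$ has cost $2^{\Omega(\kappa)}$. This holds on simple 3-regular graphs with $\phi^{-O(1)}2^{O(\kappa)}$ nodes and $S\subseteq C$.*

Part (b) does not require the output to overlap the seeds.

**The Diffusion Problem.** Let $2\le p\le\infty$, $1/p+1/q=1$, $\phi\in(0,1]$ and $\delta\ge1$. Place source mass $\delta\deg(v)$ on each seed, and give every node sink capacity $\deg(v)$. We consider
$$
\min_{x\in[0,1]^V}\ J(x):=\frac1{q\phi}\sum_{uv\in E}|x(u)-x(v)|^q+\sum_v\deg(v)\bigl(1-\delta\mathbf 1_S(v)\bigr)x(v).\tag{1}
$$
For $p<\infty$, the regularized dual objective of [11] takes the value $\phi^{1-p}J(x)$ at the vector $\phi^{1-p}x$. So (1) is $p$-norm flow diffusion with heights capped at $\phi^{1-p}$, and it is the original problem whenever the original solution respects the cap. For $p=\infty$ it is the linear program of a minimum cut problem.

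Let $J^*$ be the optimal value. An oracle is *$\epsilon$-accurate* if $x\in[0,1]^V$ and $\mathbb E J(x)\le J^*+\epsilon\nu$ on every input. Put
$$\kappa_p=\sqrt\phi/\phi^{1/q}=\phi^{-(1/2-1/p)}.$$

**Theorem 2 (Coordinates of the diffusion).**

*(a) For every $\epsilon\in(0,1]$ there is an $\epsilon$-accurate oracle for (1) of cost $\bigl(2\delta/(\epsilon\phi)\bigr)^{O(\delta^{3/2}\kappa_p/\epsilon)}$.*

*(b) Let $\delta=6$ and $\epsilon=1/80$. If $\kappa_p$ exceeds a constant, every $\epsilon$-accurate oracle has cost $2^{\Omega(\kappa_p)}$.*

An oracle cannot sort all the heights and sweep through them. A shared random threshold replaces the sweep and links the two theorems.

**Lemma 3 (Rounding).** *Let $\delta=3/\alpha$, $\epsilon=\beta/40$ and $\tau=\beta/(4\delta)$. Let $x$ be the output of an $\epsilon$-accurate oracle on a $\phi$-instance. Choose $\theta$ uniformly in $[\tau/2,\tau]$ and set $X=\{v:x(v)>\theta\}$. With probability at least $0.9$,*
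$$\mathrm{vol}(X\cap S)\ge\tau\nu,\qquad\mathrm{vol}(X)\le\frac{72\,\nu}{\alpha^2\beta},\qquad\mathrm{cut}(X)=O(\phi^{1/q}\nu).$$
*In that case $\Phi(X)=O(\phi^{1/q})$.*

*Proof.* We have $J^*\le J(\mathbf 1_C)\le2\,\mathrm{vol}(C)-3\,\mathrm{vol}(C)\le-\beta\nu$. By Markov's inequality for $J(x)-J^*$, with probability at least $0.95$ we have $J(x)\le-\beta\nu/2$. This implies
$$\sum_{v\in S}\deg(v)x(v)\ge2\tau\nu,\qquad\sum_v\deg(v)x(v)\le\delta\nu,\qquad\sum_{uv\in E}|x(u)-x(v)|^q\le2\phi\delta\nu .$$
Since $x\le1$, the first inequality shows that the seeds with $x>\tau$ have volume at least $\tau\nu$. By the second, $U=\{x>\tau/2\}$ has volume at most $2\delta\nu/\tau=72\nu/(\alpha^2\beta)$.

An edge $uv$ can be cut only if it touches $U$, and it is cut with probability at most $2|x(u)-x(v)|/\tau$. Hölder's inequality gives
$$\mathbb E_\theta\,\mathrm{cut}(X)\le\frac2\tau(2\phi\delta\nu)^{1/q}\Bigl(\frac{2\delta\nu}\tau\Bigr)^{1/p}\le\frac{4\delta}{\tau^2}\phi^{1/q}\nu .$$
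With probability at least $0.95$ the cut is at most 20 times this bound. Finally, $\mathrm{vol}(X)\le\mathrm{vol}(V)/2$ by the choice of $K_0$. ∎

## 4 Lower Bound for Local Graph Clustering

### 4.1 Instance Setup

A *random $N$-lift* of a graph replaces each node by $N$ copies and each edge by an independent uniformly random perfect matching between the copies. We use one external result.

**Fact (Amit and Linial [2]).** *For every connected graph with more edges than nodes there is $\xi>0$ with the following property. With probability tending to 1 as $N\to\infty$, every set $Y$ containing at most half the nodes of a random $N$-lift satisfies $\mathrm{cut}(Y)\ge\xi|Y|$.*

Apply this to the complete graph on $\{1,2,3,4\}$ with the edge $\{1,2\}$ removed. Fix $\xi\le1$ and $N_0$ so that the probability is at least $0.9$ for $N\ge N_0$. Fix an integer $K\ge K_0$ with $1-2/K\ge\alpha$, and set
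$$\ell=\Bigl\lfloor\frac{\xi}{49K^2\psi}\Bigr\rfloor,\qquad m=K^2\ell,\qquad\rho=\frac1{\lceil1/\phi\rceil}.$$
When $\kappa$ is large, $\psi\le1/\kappa$ is small. Hence $\ell\ge1$, $\rho\le1/2$ and $\ell\sqrt\rho=\Theta(\kappa)$.

**Types.** The types are $1,\dots,m$, arranged on a line. The *gap* lies between $K\ell$ and $K\ell+1$. A type $t$ is a *seed type* if $t\le(K-2)\ell$, and it is *deep* if $t>(K-1)\ell$. At least half of the types are deep, including the two beside the gap.

Let $W$ be the walk that moves from $t$ to $t\pm1$ with equal probability. It stays in place if the move would leave the line or cross the gap. Adding noise gives the symmetric stochastic matrix
$$\Pi(s,t)=(1-\rho)W(s,t)+\rho/m .$$

**The Graph.** Let $N$ be the least multiple of $2m/\rho$ that is at least $\max\{N_0,e^{\ell\sqrt\rho}\}$. The nodes are triples $(i,t,r)\in[4]\times[m]\times[N]$, whose entries we call the layer, the type and the index. Make the following independent choices.

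1. For each pair $i<j$ other than $(1,2)$, draw a uniform permutation $\pi_{ij}$ of $[N]$. Join $(i,t,r)$ to $(j,t,\pi_{ij}(r))$ for all $t,r$.
2. Join layers 1 and 2 by a perfect matching. Draw it uniformly among those with exactly $N\Pi(s,t)$ edges from type $s$ in layer 1 to type $t$ in layer 2, for all $s,t$. These counts are integers, and their row and column sums equal $N$.
3. Name the nodes by a uniform bijection with $[4mN]$. Order each adjacency list by layer.

The graph is simple and 3-regular, with $\phi^{-O(1)}2^{O(\kappa)}$ nodes. Let $V_t$ be the class of the $4N$ nodes of type $t$. Step 1 places a copy of the same random lift $H$ on every class.

Let $S$ consist of the nodes of seed type, and let $C=V_1\cup\dots\cup V_{K\ell}$. Then $S\subseteq C$, $\mathrm{vol}(S)=(1-2/K)\mathrm{vol}(C)$ and $\mathrm{vol}(V)=K\,\mathrm{vol}(C)$. Also $\mathrm{cut}(C)\le2\rho K\ell N$, while $\mathrm{vol}(C)=12K\ell N$. So every outcome is a $\phi$-instance.

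### 4.2 Query Lower Bound

We first show that every sparse cut separates the two classes beside the gap. For a set $X$, let $a_t=|X\cap V_t|/(4N)$.

**Lemma 4 (Sparse cuts).** *If $H$ has the expansion stated in the Fact and $\Phi(X)\le\psi$, then $|a_{K\ell}-a_{K\ell+1}|\ge15/16$.*

*Proof.* Passing to the complement if necessary, assume $|X|\le2mN$. Since $\psi<\xi/(48m)$ and $\mathrm{vol}(X)=3|X|$,
$$\mathrm{cut}(X)<\xi N/8\qquad\text{and}\qquad\mathrm{cut}(X)<\xi|X|.$$
A class with $1/32\le a_t\le31/32$ would contain at least $\xi N/8$ cut edges. So each class is *light*, with $a_t<1/32$, or *heavy*, with $a_t>31/32$. Not all classes are heavy, by the bound on $|X|$. Not all are light, since expansion would then give $\mathrm{cut}(X)\ge\xi|X|$.

Hence a light class is next to a heavy one. If the gap is not between them, they are joined by at least $(1-\rho)N\ge N/2$ disjoint edges. Each of the two classes has fewer than $N/8$ nodes on its minority side, so more than $N/4$ of these edges are cut. This is a contradiction. ∎

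To show that the two classes are hard to tell apart, we begin with an idealized *branching experiment*. A player starts with two root nodes of prescribed types. In each operation the player creates either a *fresh* node of uniform type, or a *child* of an existing node. A child of a node of type $s$ has its type drawn from $\Pi(s,\cdot)$. The player learns only whether each node has a seed type.

The player can detect some noise steps, namely those that land near the seeds, and can discard them. The proof uses the noise steps that land on deep types. Detecting one of those is as hard as the task we started with.

**Lemma 5 (Deep types are hidden).** *For every player who creates at most $M$ nodes, there is a distribution $\mathcal D$ with the following property. For any two deep root types, the player's output is within total variation distance $4Me^{-\ell\sqrt\rho/2}$ of $\mathcal D$.*

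*Proof.* Generate a child by a *jump* to a uniform type with probability $\rho$, and by a *move* of $W$ otherwise. Fresh nodes count as jumps. Call a node *hidden* if it is a root, if it results from a jump to a deep type, or if it results from a move out of a hidden node.

Modify the experiment so that hidden nodes are always reported as non-seeds. The two experiments agree until some hidden node has a seed type. It suffices to show that, in the modified experiment, the output distribution does not depend on the root types and this event is unlikely.

Let the *record* of a node be $\star$ if it is hidden, and its type otherwise. Let $\omega\ge1/2$ be the fraction of deep types. Whatever the type of a hidden node, its child has record $\star$ with probability $1-\rho(1-\omega)$, and has each non-deep record with probability $\rho/m$. Thus the distribution of a new record, given the entire past, depends only on the record of its parent. The player's observations are functions of the records. So the joint distribution of operations, records and output does not depend on the root types. Let $\mathcal D$ be this output distribution.

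For the same reason, we may generate all operations and records first, and fill in the hidden types afterwards with independent randomness. A hidden node without a hidden parent gets a deep type. A hidden child of a hidden node gets a uniform deep type with probability
$$\rho'=\frac{\rho\omega}{1-\rho(1-\omega)}\ge\frac\rho2,$$
and otherwise makes a move of $W$ from its parent's type.

Put $\lambda=\sqrt\rho/2$ and
$$g(t)=\cosh\bigl(\lambda\max\{0,(K-1)\ell+1-t\}\bigr).$$
Then $g=1$ on deep types and $g\ge e^{\lambda\ell}/2$ on seed types. Moreover $Wg\le(\cosh\lambda)g$. This is an identity at non-deep types $t>1$, and it is immediate at $t=1$ and at deep types. Since $\cosh\lambda\le1+\lambda^2\le1+\rho'/2$, a hidden child of a hidden parent satisfies
$$\mathbb E\,g(\text{child})\le(1-\rho'/2)\,\mathbb E\,g(\text{parent})+\rho',$$
where expectations are conditional on all operations and records. By induction, $\mathbb E\,g\le2$ at every hidden node. So each hidden node has a seed type with probability at most $4e^{-\lambda\ell}$. A union bound finishes the proof. ∎

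**Lemma 6 (Simulation).** *Consider a procedure that receives independent uniform nodes of $V_s$ and $V_t$ and then queries $G$. Suppose at most $M\le N/2$ nodes appear in its input, queries and answers. There is a player, not depending on $s,t$ and creating at most $M$ nodes, whose output from root types $s,t$ is within total variation distance $4M^2/N$ of the procedure's output.*

*Proof.* The player runs the procedure and maintains a forest of seen nodes. The roots get uniform layers and random distinct names. When the procedure uses an unseen name, the player creates a fresh node in a uniform layer. When it follows an unseen edge from layer $i$ to layer $j$, the player adds a node in layer $j$ with a random unused name. This node is created as a child if $\{i,j\}=\{1,2\}$, and otherwise it simply shares its neighbor's type.

Couple this with a run on $G$ in which the random choices are revealed only when needed. Declare failure if a newly revealed endpoint, root or named node has an index that has already appeared. Before failure the seen nodes have distinct indices, so an unseen edge corresponds to an unrevealed entry of its permutation or matching. There are three cases.

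- For a root or an unseen name, the coupling fails with probability at most $M/N$.
- An edge given by some $\pi_{ij}$ preserves the type. The new index is uniform among at least $N-M$ values, so it repeats with probability at most $2M/N$.
- Consider an edge between layers 1 and 2, followed from a node of type $s'$. Let $e_{t'}$ count the revealed matching edges from that layer and type to type $t'$, and let $e=\sum_{t'}e_{t'}\le M$. By symmetry, the endpoint has type $t'$ with probability $(N\Pi(s',t')-e_{t'})/(N-e)$. This distribution is within $e/(N-e)\le2M/N$ of $\Pi(s',\cdot)$. Given the type, the index is uniform among at least $N-M$ values, so it repeats with probability at most $2M/N$.

Each of at most $M$ steps therefore fails with probability at most $4M/N$. ∎

*Proof of Theorem 1(b).* Take a cluster oracle with conductance $\psi$ and cost at most $Q$, where $Q$ is a positive integer. Run it on the random instance. Then $\mathbb E[a_sa_t]$ is the probability that it accepts both of two independent uniform nodes of $V_s$ and $V_t$.

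Stop each of these two runs after $1000Q$ queries. This changes the probability by at most $1/500$, and at most $M=4000Q+2$ nodes appear. If $M>N/2$ we are done. Otherwise put $y=Me^{-\ell\sqrt\rho/2}$, so that $M^2/N\le y^2$. By Lemmas 5 and 6, the numbers $\mathbb E[a_sa_t]$ for deep $s,t$ all lie within
$$\zeta=1/500+4y+4y^2$$
of one common value. Expanding the square gives $\mathbb E(a_{K\ell}-a_{K\ell+1})^2\le4\zeta$.

On the other hand, the oracle succeeds and $H$ expands with probability at least $2/3-1/10$. By Lemma 4, the same expectation is at least $(17/30)(15/16)^2>0.4$. Thus $\zeta>0.1$, which forces $y\ge1/50$. Hence $M\ge e^{\ell\sqrt\rho/2}/50$, and $Q=2^{\Omega(\kappa)}$. ∎

*Proof of Theorem 2(b).* Apply Lemma 3 with $\alpha=\beta=1/2$. It turns an $\epsilon$-accurate oracle into a cluster oracle of the same cost with conductance $\psi=c\phi^{1/q}$, for an absolute constant $c\ge1$. Theorem 1(b) applies with $\kappa=\kappa_p/c$. ∎

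The cap in (1) is not the source of the difficulty. By Theorem 1 of [11], the sweep cut of the exact uncapped diffusion has conductance $O(\phi^{1/q})$. Deciding membership in that cut therefore also costs $2^{\Omega(\kappa_p)}$.

## 5 Pointwise Algorithm

### 5.1 Evaluating the Diffusion

The algorithm accesses the graph only through seed queries and random walk steps. In this subsection we allow nonnegative edge weights and loops, with degrees and sums over edges weighted accordingly. Lemma 3 holds in this setting with the same proof.

Write $\kappa=\kappa_p$ and set
$$\sigma=\frac{\epsilon}{4\delta},\qquad\mu=\Bigl(\frac{\sigma\phi}2\Bigr)^{1/q},\qquad\Lambda=\frac{2\delta\kappa^2}\sigma=\frac{8\delta^2\kappa^2}{\epsilon}.$$
Let $h$ be the even function with $h(0)=0$ and $h'(s)=\min\{\mu^{q-2}s,\,s^{q-1},\,1\}$ for $s>0$. Let $\mathrm{clip}$ denote projection onto $[0,1]$, and define $\gamma$ by $\gamma(0)=0$ and $\gamma'(s)=\mathrm{clip}(s/\sigma)$. Put
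$$g_v(s)=\begin{cases}\gamma(s)&v\notin S,\\(\delta-1)\bigl(\gamma(1-s)-1\bigr)&v\in S.\end{cases}$$
We replace (1) by the unconstrained convex function
$$F(y)=\frac1\phi\sum_{uv\in E}h\bigl(y(u)-y(v)\bigr)+\sum_v\deg(v)\,g_v(y(v)).$$
Norms and gradients refer to the inner product $(x,y)=\langle x,(I+L/\phi)y\rangle$. The reason for this choice is that an optimal solution $x^*$ of (1) has small norm. Since $0\le x^*\le1$ and $J(x^*)\le J(0)=0$,
$$\|x^*\|^2\le\sum_v\deg(v)x^*(v)+\frac1\phi\sum_{uv\in E}|x^*(u)-x^*(v)|^q\le2\delta\nu.\tag{2}$$

**Lemma 7 (Smooth approximation).**

1. *$F\le J$ on $[0,1]^V$, and $F\ge-\delta\nu$ everywhere.*
2. *For any $y$, the vector $x=\mathrm{clip}(y-\sigma)$ satisfies $J(x)\le F(y)+\epsilon\nu/2$.*
3. *$F(y+z)\le F(y)+(\nabla F(y),z)+\frac\Lambda2\|z\|^2$ for all $y,z$.*

*Proof.* The first claim follows from $0\le h(s)\le|s|^q/q$ and $0\le\gamma(s)\le\max\{s,0\}$.

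For the second, $h(s)\ge|s|^q/q-\mu^q$ when $|s|\le1$, and clipping does not increase differences. Edges with both ends outside $\mathrm{supp}(x)$ contribute nothing to $J(x)$. So the edge term of $J(x)$ exceeds that of $F(y)$ by at most $\frac\sigma2\mathrm{vol}(\mathrm{supp}(x))$.

At a non-seed, $g_v(y(v))\ge x(v)+\frac\sigma2\mathbf 1[x(v)>0]$, which pays for that node's share of the excess. At a seed,
$$\gamma(1-y(v))\ge\max\{1-y(v),0\}-\sigma/2\ge1-x(v)-3\sigma/2 .$$
Altogether, $J(x)-F(y)\le\frac12\sigma\nu+\frac32(\delta-1)\sigma\nu\le2\delta\sigma\nu=\epsilon\nu/2$.

For the third, $h'$ has Lipschitz constant $\mu^{q-2}=(2/\sigma)^{2/q-1}\kappa^2\le\Lambda$. Each $g_v'$ has Lipschitz constant at most $\delta/\sigma\le\Lambda$. Sum the resulting quadratic upper bounds. ∎

A gradient in this norm is a PageRank vector, so its coordinates can be sampled. From a node $v$, run an $R_{1/\phi}$-walk to a node $w$, take one more step to $w'$, and output
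$$Z_v(y)=g_w'(y(w))+\frac1\phi\,h'\bigl(y(w)-y(w')\bigr).\tag{3}$$
One uniform number $U\in(0,1]$ specifies a step from every node at once: from $v$, go to neighbor number $\lceil U\deg(v)\rceil$. In the weighted case we likewise share the randomness of the step sampler. A *script* consists of a walk length and the randomness of its steps, including the extra one. It defines (3) at all nodes simultaneously.

**Lemma 8 (Gradient samples).** *Fix $y$, and let $D(v)$ be the average of $Z_v(y)$ over $b$ independent scripts. Then $\mathbb ED=\nabla F(y)$ and*
$$\mathbb E\|D-\nabla F(y)\|^2\le\frac{12\Lambda^2}{\phi^2b}\bigl(\|y\|^2+\nu\bigr).$$

*Proof.* The derivative of $F$ at $y$ in direction $z$ is $\langle r,z\rangle$, where
$$r(w)=g_w'(y(w))+\frac1\phi\sum_{w'}P(w,w')\,h'\bigl(y(w)-y(w')\bigr).$$
So $\nabla F(y)=R_{1/\phi}\,r$, which is the mean of (3).

We have $|h'(s)|\le\Lambda|s|$. Also $|g_w'(s)|\le\Lambda|s|$ at non-seeds, and $|g_w'|\le\Lambda$ at seeds. Since $R_{1/\phi}$ preserves the degree measure,
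$$\sum_v\deg(v)\,\mathbb EZ_v(y)^2\le2\Lambda^2\bigl(\langle y,y\rangle+\nu\bigr)+\frac{4\Lambda^2}{\phi^2}\langle y,Ly\rangle\le\frac{4\Lambda^2}\phi\bigl(\|y\|^2+\nu\bigr).$$
Averaging divides each variance by $b$, and $\|e\|^2\le(3/\phi)\langle e,e\rangle$ for every vector $e$. No independence between nodes is needed. ∎

> **Algorithm 1: Oracle for $p$-norm flow diffusion**
>
> Set $k=\lceil12\delta^{3/2}\kappa/\epsilon\rceil$ and $b=\lceil24k^5/\phi^2\rceil$. The random string holds $b$ independent scripts for each of $k$ rounds.
>
> Let $x_0=z_0=0$. For $t=1,\dots,k$, define:
>
> 1. $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$.
> 2. $D_t(v)=$ the average of $Z_v(y_t)$ over the scripts of round $t$.
> 3. $z_t=z_{t-1}-\frac t{2\Lambda}D_t$.
> 4. $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_t$.
>
> On input $v$, evaluate recursively only the coordinates that are needed. Return $\mathrm{clip}(x_k(v)-\sigma)$.

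**Lemma 9 (Convergence).** *$\mathbb EF(x_k)\le J^*+\epsilon\nu/2$.*

*Proof.* Let $\eta_t=t/(2\Lambda)$ and $A_t=\eta_1+\dots+\eta_t=t(t+1)/(4\Lambda)$. Then $\Lambda\eta_t^2\le A_t$ and $4\delta/\epsilon\le A_k\le k^2$. Define
$$\Psi_t=A_t\bigl(F(x_t)-F(x^*)\bigr)+\tfrac12\|z_t-x^*\|^2 .$$
Write $\nabla_t=\nabla F(y_t)$ and $e_t=D_t-\nabla_t$. The updates give $x_t-y_t=-(\eta_t^2/A_t)D_t$ and $A_ty_t=A_{t-1}x_{t-1}+\eta_tz_{t-1}$. Smoothness, convexity and expansion of a square give, in that order,
$$
\begin{aligned}
A_tF(x_t)&\le A_tF(y_t)-\eta_t^2(\nabla_t,D_t)+\tfrac12\eta_t^2\|D_t\|^2,\\
A_tF(y_t)&\le A_{t-1}F(x_{t-1})+\eta_tF(x^*)+\eta_t(\nabla_t,z_{t-1}-x^*),\\
\tfrac12\|z_t-x^*\|^2&=\tfrac12\|z_{t-1}-x^*\|^2-\eta_t(D_t,z_{t-1}-x^*)+\tfrac12\eta_t^2\|D_t\|^2 .
\end{aligned}
$$
Their sum is $\Psi_t\le\Psi_{t-1}+\eta_t^2(e_t,D_t)-\eta_t(e_t,z_{t-1}-x^*)$. Given the earlier rounds, $e_t$ has mean zero. Therefore
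$$\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}+\eta_t^2\,\mathbb E\|e_t\|^2.\tag{4}$$

We prove by induction that $\mathbb E\Psi_t\le(1+t/k)\delta\nu$. For $t=0$ this is (2). Suppose it holds for all $s<t$. Lemma 7 gives $F(x_s)-F(x^*)\ge-\delta\nu$, so $\mathbb E\|z_s-x^*\|^2\le(4+2A_k)\delta\nu$. Using (2) and $A_k\ge4$,
$$\mathbb E\|z_s\|^2\le(12+4A_k)\delta\nu\le7A_k\delta\nu .$$
The vector $y_t$ is a fixed convex combination of $z_0,\dots,z_{t-1}$. Hence $\mathbb E\|y_t\|^2+\nu\le8A_k\delta\nu$, and Lemma 8 gives
$$\eta_t^2\,\mathbb E\|e_t\|^2\le\frac{24k^2A_k\delta\nu}{\phi^2b}\le\frac{\delta\nu}k .$$
With (4), this completes the induction. Finally, $\mathbb EF(x_k)\le F(x^*)+2\delta\nu/A_k\le J^*+\epsilon\nu/2$. ∎

*Proof of Theorem 2(a).* Lemmas 7 and 9 show that Algorithm 1 is $\epsilon$-accurate. Let $Q_t$ be the largest expected cost of evaluating $x_t$ and $z_t$ at one node. Such an evaluation runs $b$ walks and needs the values of round $t-1$ at $2b+1$ nodes. The walks are independent of the earlier scripts, so
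$$Q_t\le(2b+1)Q_{t-1}+O(b/\phi),\qquad Q_0=0.$$
Since $\kappa\le\phi^{-1/2}$, we have $b\le(2\delta/(\epsilon\phi))^{O(1)}$. The bound on $Q_k$ follows. ∎

### 5.2 Local Clustering Guarantee

Choose $q$ with $\phi^{1/q}=\psi$. Then Algorithm 1 and Lemma 3 already give a cluster oracle with conductance $O(\psi)$ and cost $(2/\phi)^{O(\kappa)}$. This proves the upper bounds in the table of Section 1.1. To lower the base from $1/\phi$ to $\kappa$, we run the algorithm on a graph whose edges are PageRank walks.

*Proof of Theorem 1(a).* If $\kappa$ is bounded by a constant, the oracle just described suffices. So assume $\kappa$ is large, and set $T=\psi^2/\phi^2\in[1,1/\phi]$.

Let $G'$ have the symmetric weights $\deg(u)R_T(u,v)$. It has the same degrees as $G$, and one of its walk steps costs $O(T)$ expected queries. Its cut function satisfies
$$\mathrm{cut}'(Y)=\langle\mathbf 1_Y,(I-R_T)\mathbf 1_Y\rangle\le T\langle\mathbf 1_Y,L\mathbf 1_Y\rangle=T\,\mathrm{cut}(Y).$$
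Since $T\phi=\kappa^{-2}$, the pair $(G',S)$ is a $\kappa^{-2}$-instance. Apply Algorithm 1 and Lemma 3 to it with $p=\infty$. This gives an oracle of cost $T\kappa^{O(\kappa)}$ for a set $Y$. With probability at least $0.9$, this set satisfies the volume bounds of Lemma 3 and
$$c:=\mathrm{cut}'(Y)=O(\nu/\kappa^2).$$
Condition on such a set $Y$.

To return to $G$, define
$$\mathcal E(x)=\langle x-\mathbf 1_Y,x-\mathbf 1_Y\rangle+T\langle x,Lx\rangle,$$
and let $\bar x=R_T\mathbf 1_Y$. Apply the identity $\frac{s^2}{(1+s)^2}+\frac s{(1+s)^2}=\frac s{1+s}$ to the eigenvalues $s$ of $TL$. It gives $\mathcal E(\bar x)=c$.

Let $x(v)$ be the fraction of $\lceil T\rceil$ independent $R_T$-walks from $v$ that end in $Y$, using new shared randomness. The error $e=x-\bar x$ has mean zero, and
$$\mathbb E\langle e,e\rangle\le\frac1T\sum_v\deg(v)\,\bar x(v)(1-\bar x(v))\le\frac1T\sum_v\deg(v)\,|\bar x(v)-\mathbf 1_Y(v)|=\frac{2c}T .$$
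Therefore $\mathbb E\,\mathcal E(x)\le c+(1+2T)\cdot2c/T\le7c$. With probability at least $0.9$ we have $\mathcal E(x)\le70c$. Assume this holds.

The oracle outputs $X=\{x>\theta\}$, where $\theta$ is uniform in $(1/3,2/3)$. The set $U=\{|x-\mathbf 1_Y|\ge1/3\}$ has volume at most $630c$, and $X$ agrees with $Y$ outside $U$. For large $\kappa$ we have $630c\le\tau\nu/2$. It follows that
$$\mathrm{vol}(X\cap S)\ge\tau\nu/2,\qquad\mathrm{vol}(X)\le\frac{73\,\nu}{\alpha^2\beta}\le\frac{\mathrm{vol}(V)}2 .$$

An edge $uv$ can be cut only if it touches $U$ or has $|x(u)-x(v)|\ge1/3$. There are at most $630c+630c/T\le1260c$ such edges. By Cauchy–Schwarz,
$$\mathbb E_\theta\,\mathrm{cut}(X)\le3\sqrt{1260c}\,\sqrt{70c/T}=O\Bigl(\frac{\nu}{\kappa^2\sqrt T}\Bigr)=O(\psi\nu).$$
With probability at least $0.9$ the cut is at most ten times this bound, and then $\Phi(X)=O(\psi)$. The total failure probability is at most $0.3$. The cost is $T^2\kappa^{O(\kappa)}\le\phi^{-2}\kappa^{O(\kappa)}$. ∎

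**Corollary 10 (Polynomial cost).** *As $\phi\to0$, cluster oracles of cost $\mathrm{poly}(1/\phi)$ achieve conductance $O\bigl(\sqrt\phi\,\log\log(1/\phi)/\log(1/\phi)\bigr)$. None achieves conductance $o\bigl(\sqrt\phi/\log(1/\phi)\bigr)$.*

*Proof.* Take $\kappa=\log(1/\phi)/\log\log(1/\phi)$ in Theorem 1(a). By Theorem 1(b), polynomial cost forces $\kappa=O(\log(1/\phi))$. ∎

## 6 Conclusion

For algorithms that classify one node at a time, the trade-off suggested in [11] belongs to the clustering problem itself. Beating the Cheeger bound by a factor $\kappa$ requires exponentially many queries in $\kappa$, and the $p$-norm flow diffusions follow the optimal curve up to a logarithm in the exponent.

Three limitations remain. We do not close the gap between $\kappa$ and $\kappa\log\kappa$ in the exponent. Our conductance bounds depend polynomially on $1/(\alpha\beta)$, whereas the bound in [11] is linear. Finally, the lower bound argument stops at about $\sqrt{\mathrm{vol}(S)}$ queries, where walks begin to collide, so it does not constrain algorithms that read the entire seed set. It would be interesting to determine the trade-off between these two budgets, where collision-based methods [12, 15] and space-efficient local computation [1] offer additional tools.
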